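# FINITE CONVERGENCE OF AN INERTIAL PROXIMAL METHOD UNDER DRY FRICTION VIA CONDITIONS ON THE FRICTION LAW ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space $H$, we study the algorithm
$$(\mathcal A)\qquad (x_{n+2}-2x_{n+1}+x_n)/\lambda_n^2+A\big((x_{n+2}-x_{n+1})/\lambda_n\big)+\partial g(x_{n+2})\ni0 .$$
Here $A$ is maximal monotone with full domain and $0\in\operatorname{int}A(0)$, the function $g$ is proper, closed, convex and bounded below, and the steps $\lambda_n>0$ are nondecreasing. We prove that every sequence generated by $(\mathcal A)$ stops after finitely many iterations, under two conditions on $A$ alone: the friction force lies within $O(|v|^2)$ of $A(0)$ at small velocities $v$, and the approximate normal cones of $A(0)$ have half-angles uniformly smaller than $\pi/8$. Coulomb friction satisfies both. Neither the exponent $2$ nor the angle $\pi/8$ can be improved. In particular, the planar friction law defined by a regular $q$-gon stops all these sequences if and only if $q\ge9$.

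*Mathematics Subject Classification.* 65K10, 47H05, 70F40.

*Key words and phrases.* Inertial proximal algorithm, dry friction, finite convergence, normal cone.

## 1. Introduction

In the report [6], Cabot introduced the algorithm
$$(\mathcal A)\qquad (x_{n+2}-2x_{n+1}+x_n)/\lambda_n^2+A\big((x_{n+2}-x_{n+1})/\lambda_n\big)+\partial g(x_{n+2})\ni0$$
as an implicit scheme for the oscillator
$$\ddot x(t)+\partial\Phi(\dot x(t))+\nabla f(x(t))\ni0 \tag{1}$$
of Adly–Attouch–Cabot [4]. The operator $A$ is the friction law and the convex function $g$ is the potential. Under the dry friction condition $0\in\operatorname{int}A(0)$, Theorem 4.1 of [6] shows that $(x_n)$ has finite length and that its limit satisfies $0\in A(0)+\partial g(x_\infty)$. It also asserts finite convergence when
$$0\in\operatorname{int}\big(A(0)+\partial g(x_\infty)\big). \tag{2}$$
The introduction of [6] conjectures finite convergence for generic initial data.

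The subsequent article of Baji–Cabot [5] gives a conditional finite convergence result, together with geometric rates when the condition fails. For related schemes with a smooth potential, Adly–Attouch [2, 3] and more recently Adly [1] obtain finite convergence when the limit force is interior to the friction set. Such a hypothesis concerns the unknown point $x_\infty$, so it cannot in general be checked in advance. The closest work that we know on the boundary case is Cabot's study [7] of (1), in finite dimension and with $f$ smooth. It establishes an alternative between finite time and exponential convergence, finds a critical viscosity below which all solutions stop, and points out the role of the geometry of $\partial\Phi(0)$.

In this paper, we obtain finite convergence from the friction law alone. We call $A$ *blunt* if the force $A(v)$ leaves $A(0)$ by at most $O(|v|^2)$ as $v\to0$, and if the approximate normal cones of $A(0)$ have half-angles uniformly smaller than $\pi/8$ (Definition 2.1). Our main result, Theorem 4.1, states that a blunt law gives finite convergence for all initial data, all nondecreasing steps and all proper closed convex potentials bounded below. It holds in any Hilbert space. It requires no condition on the limit, and no smoothness, curvature or conditioning of $g$. For Coulomb friction $A=\alpha\,\partial|\cdot|$, this proves the conjecture with an empty exceptional set. A local version of the theorem contains the usual interior criterion.

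Both thresholds are optimal, and the theorem leads to complete answers for three families of laws. Finite convergence holds for all data as above:

- for $A=\partial[\theta(|\cdot|)]$, with $\theta$ convex of class $\mathcal C^1$ and $\theta'(0)>0$, exactly when $\theta'(r)-\theta'(0)=O(r^2)$ as $r\to0$;
- for the subdifferential of the support function of a centered regular $q$-gon, exactly when $q\ge9$;
- for $A=\partial\|\cdot\|_p$ on $\mathbb R^d$, $d\ge2$, exactly when $1<p<\infty$.

Condition (2) is absent from our theorem because it does not imply finite convergence when $g$ is nonsmooth. Example 4.1 is a counterexample to Theorem 4.1 (iii) as stated in the report [6]. We make no such claim about [5], whose full text we have not consulted.

Section 2 defines blunt laws and gives criteria for recognizing them. Section 3 contains the core of the argument: under a blunt law, a sequence of finite length must stop. The main theorem, the counterexamples and the three characterizations are in Section 4.

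## 2. Algorithm $(\mathcal A)$. Blunt friction laws

Let $H\ne\{0\}$ be a real Hilbert space with closed unit ball $\mathbb B$. The following hypotheses are in force throughout.

- **(H1)** $A:H\rightrightarrows H$ is maximal monotone, $\operatorname{dom}A=H$ and $0\in\operatorname{int}A(0)$.
- **(H2)** $g:H\to\mathbb R\cup\{+\infty\}$ is proper, closed, convex and bounded below.
- **(H3)** $(\lambda_n)_{n\ge0}$ is positive and nondecreasing.

We use standard facts from [8]. A maximal monotone operator has closed convex values and is locally bounded in the interior of its domain. Its graph is sequentially closed for the strong$\times$weak topology. The sum of two maximal monotone operators is maximal monotone if one of them has full domain.

**Proposition 2.1** (cf. [6, Proposition 2.1])**.** *Each pair $(x_0,x_1)\in H^2$ generates a unique sequence satisfying $(\mathcal A)$.*

*Proof.* The operator $G_n(x)=A((x-x_{n+1})/\lambda_n)+\partial g(x)$ is maximal monotone. The algorithm reads $x_{n+2}=(I+\lambda_n^2G_n)^{-1}(2x_{n+1}-x_n)$, and this resolvent is single-valued and everywhere defined. □

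We say that $(x_n)$ *converges finitely* if it is eventually constant.

The set $C:=A(0)$ is closed and convex, and $\alpha\mathbb B\subset C\subset R\,\mathbb B$ for some $0<\alpha\le R$. Let $\sigma(w)=\sup_{p\in C}\langle p,w\rangle$ be its support function. By monotonicity,
$$\langle a,v\rangle\ge\sigma(v)\ge\alpha|v|\qquad\text{whenever }a\in A(v). \tag{3}$$
For $p\in C$ and $\varepsilon\ge0$, set
$$\delta_p(w):=\sigma(w)-\langle p,w\rangle,\qquad N_\varepsilon(p):=\{w\in H:\ \delta_p(w)\le\varepsilon|w|\}.$$
The function $\delta_p$ is nonnegative, sublinear and continuous, and $N_0(p)$ is the normal cone of $C$ at $p$. The *circular cone* with unit axis $e$ and half-angle $\psi\in\,]0,\pi/2[$ is the closed convex cone
$$\Gamma(e,\psi):=\{w\in H:\ \langle w,e\rangle\ge|w|\cos\psi\}.$$
The angle between two of its nonzero elements is at most $2\psi$.

**Definition 2.1.** *The operator $A$ is* blunt on a set $S\subset H$ *if there exist $\varepsilon>0$, $K\ge0$ and $\psi\in\,]0,\pi/8[$ such that:*

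- **(B1)** *$d(a,C)\le K|v|^2$ whenever $a\in A(v)$, $|v|\le\varepsilon$ and $d(a,S)\le\varepsilon$;*
- **(B2)** *for each $p\in C$ with $d(p,S)\le\varepsilon$, the set $N_\varepsilon(p)$ lies in a circular cone of half-angle $\psi$.*

*When $S=H$, we simply say that $A$ is* blunt.

Both conditions persist when $\varepsilon$ decreases, so they can be checked separately. Pure dry friction $A=\partial\sigma$ satisfies (B1) with $K=0$. Condition (B1) also allows the addition of a quadratic drag, such as $|v|v$.

**Proposition 2.2.**

*(i) If $\alpha/R>\cos(\pi/8)$, then (B2) holds with $S=H$. In particular, Coulomb friction is blunt.*

*(ii) Let $\dim H<\infty$ and let $S$ be closed. If each normal cone $N_0(p)$, $p\in S\cap C$, lies in a circular cone of half-angle less than $\pi/8$, then (B2) holds. This is the case when $C$ has a $\mathcal C^1$ boundary.*

*(iii) The operator $A$ is blunt on every compact subset of $\operatorname{int}C$.*

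*Proof.* (i) Choose $\varepsilon>0$ with $\cos\psi:=(\alpha-\varepsilon)/R>\cos(\pi/8)$. Every $w\in N_\varepsilon(p)$ satisfies $\langle p,w\rangle\ge(\alpha-\varepsilon)|w|$. Hence $N_\varepsilon(0)=\{0\}$, and $N_\varepsilon(p)\subset\Gamma(p/|p|,\psi)$ for $p\neq0$.

(ii) Let $p\in S\cap C$. By slightly enlarging the half-angle, we find $e_p$ and $\psi_p<\pi/8$ such that $\delta_p$ is positive on the compact set $\{w:|w|=1,\ \langle w,e_p\rangle\le\cos\psi_p\}$. It exceeds some $2\varepsilon_p>0$ there. Consequently $N_{\varepsilon_p}(p')\subset\Gamma(e_p,\psi_p)$ for all $p'\in C$ with $|p'-p|<\varepsilon_p$.

Finitely many of these open balls cover $S\cap C$. By compactness of $C$, they also cover $\{p'\in C:d(p',S)\le\varepsilon\}$ for small $\varepsilon$. Take $\varepsilon$ below the corresponding $\varepsilon_p$, and let $\psi$ be the largest of the corresponding $\psi_p$.

(iii) Choose $\varepsilon$ with $S+3\varepsilon\mathbb B\subset C$. If $d(p,S)\le\varepsilon$, then $p\in C$ and $\delta_p\ge2\varepsilon|\cdot|$, so $N_\varepsilon(p)=\{0\}$. Both conditions follow. □

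## 3. Properties of the sequences of finite length

Given a sequence generated by $(\mathcal A)$, put
$$d_n:=x_n-x_{n-1},\qquad r_n:=|d_n|,\qquad m_n:=\lambda_{n-2}^{-2}.$$
The sequence $(m_n)_{n\ge2}$ is nonincreasing. For $n\ge2$, choose $a_n$ and $b_n$ such that
$$m_n(d_n-d_{n-1})+a_n+b_n=0,\qquad a_n\in A(\sqrt{m_n}\,d_n),\qquad b_n\in\partial g(x_n). \tag{4}$$
When $\sum r_n<+\infty$, we denote the limit of $(x_n)$ by $x_\infty$ and set
$$z_n:=x_\infty-x_n=\sum_{k>n}d_k,\qquad \ell_n:=\sum_{k>n}r_k .$$

### 3.1. Estimate of the future displacements

The first lemma compares the future motion with the present friction force, rather than with a limit force. This matters because $(a_n)$ need not converge when $g$ is nonsmooth.

**Lemma 3.1.** *(i) For $J>n\ge2$,*
$$T_{n,J}:=\sum_{k=n+1}^Jm_k\langle d_{k-1}-d_k,d_k\rangle\le m_n\min\{r_n^2/2,\ r_nr_{n+1}\}.$$
*(ii) If $\sum r_n<+\infty$, then for all $n\ge2$ and $p\in C$,*
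$$\sum_{k>n}\delta_p(d_k)\le|a_n-p|\,\ell_n+m_n\Big(\langle d_n-d_{n-1},z_n\rangle+\min\{r_n^2/2,\ r_n\ell_n\}\Big).$$

*Proof.* (i) The $k$-th term is at most
$$\tfrac12m_k(r_{k-1}^2-r_k^2)\le\tfrac12(m_{k-1}r_{k-1}^2-m_kr_k^2).$$
Summation gives $T_{n,J}\le m_nr_n^2/2$. Applying this bound to $T_{n+1,J}$, with $T_{J,J}=0$, we also get
$$T_{n,J}\le m_{n+1}\big(r_nr_{n+1}-r_{n+1}^2\big)+\tfrac12m_{n+1}r_{n+1}^2\le m_nr_nr_{n+1}.$$

(ii) The subgradient inequality gives
$$\langle b_n,x_J-x_n\rangle\le g(x_J)-g(x_n)\le\sum_{k=n+1}^J\langle b_k,d_k\rangle .$$
Eliminating $b_n$ and $b_k$ by (4), we obtain
$$\sum_{k=n+1}^J\langle a_k-a_n,d_k\rangle\le m_n\langle d_n-d_{n-1},x_J-x_n\rangle+T_{n,J}.$$
By (3), $\delta_p(d_k)\le\langle a_k-a_n,d_k\rangle+|a_n-p|\,r_k$. We conclude by using (i) with $r_{n+1}\le\ell_n$ and letting $J\to+\infty$. □

### 3.2. An inequality in circular cones

To a unit vector $e$ we associate the Lorentz form
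$$Q(v,w):=2\langle v,e\rangle\langle w,e\rangle-\langle v,w\rangle,\qquad Q(w):=Q(w,w).$$
Let $0<\psi<\pi/8$ and $\omega:=\cos2\psi$, so that $\omega^2>1/2$. For $v,w\in\Gamma(e,\psi)$, we have
$$\omega|v||w|\le\langle v,w\rangle\le|v||w|,\qquad \omega|v||w|\le Q(v,w)\le|v||w|. \tag{5}$$
The second pair of inequalities follows from the first by reflecting $v$ about the axis.

**Lemma 3.2.** *There exist $\kappa>1/2$ and $\beta\in\,]0,1[$, depending only on $\psi$, such that all nonzero $u,v,z\in\Gamma(e,\psi)$ satisfy*
$$\frac{\langle u,z+v\rangle}{\langle u,z\rangle}\cdot\frac{\langle v,z+\kappa v\rangle}{\langle v,z\rangle}\le1+\beta\left(\frac{Q(z+v)}{Q(z)}-1\right).$$

*Proof.* We first establish the two bounds
$$\frac{\langle u,v\rangle}{\langle u,z\rangle}\le\frac1\omega\sqrt{\frac{Q(v)}{Q(z)}},\qquad\qquad\frac{\langle u,v\rangle}{\langle u,z\rangle}\le\frac{2}{1+\omega}\,\frac{Q(z,v)}{Q(z)}. \tag{6}$$
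By homogeneity, we may take $u=e+U$, $v=e+V$ and $z=e+W$, where $U,V,W\in e^\perp$ have norms at most $\tau:=\tan\psi<1$. Then
$$\langle u,z\rangle\ge1-|U||W|\ge\sqrt{(1-|U|^2)(1-|W|^2)}=\sqrt{Q(u)Q(z)}.$$
By (5), $\langle u,v\rangle\le\sqrt{Q(u)Q(v)}/\omega$. This proves the first bound.

Since $2/(1+\omega)=1+\tau^2$, the second bound amounts to
$$(1+\langle U,V\rangle)(1-|W|^2)\le(1+\tau^2)(1+\langle U,W\rangle)(1-\langle V,W\rangle). \tag{7}$$
This is clear if $e^\perp=\{0\}$. Otherwise, each point of a ball of $e^\perp$ is a convex combination of two points of its boundary. Both sides of (7) are affine in $U$ and in $V$ separately, so we may assume $|U|=|V|=\tau$.

The vectors $Y=(U+V)/2$ and $Z=(U-V)/2$ are then orthogonal, and their norms $y$ and $t$ satisfy $y^2+t^2=\tau^2$. Write $\langle Y,W\rangle=yw_1$ and $\langle Z,W\rangle=tw_2$, with $w_1^2+w_2^2\le|W|^2$. We have
$$1+\langle U,V\rangle=1+\tau^2-2t^2\le(1+\tau^2)(1-t^2),$$
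$$(1+\langle U,W\rangle)(1-\langle V,W\rangle)=(1+tw_2)^2-y^2w_1^2 .$$
Thus (7) follows from the identity
$$(1+tw_2)^2-y^2w_1^2-(1-t^2)(1-w_1^2-w_2^2)=(t+w_2)^2+(1-\tau^2)w_1^2,$$
whose right side is nonnegative.

Now choose $\kappa\in\,]1/2,\omega^2[$. The positive numbers $s_1=\langle u,v\rangle/\langle u,z\rangle$ and $s_2=|v|^2/\langle v,z\rangle$ both satisfy the bounds (6). The left side in the lemma equals $1+(s_1+\kappa s_2)+\kappa s_1s_2$, which is at most
$$1+\frac{1+\kappa}{1+\omega}\,\frac{2Q(z,v)}{Q(z)}+\frac{\kappa}{\omega^2}\,\frac{Q(v)}{Q(z)} .$$
It suffices to take $\beta=\max\{(1+\kappa)/(1+\omega),\ \kappa/\omega^2\}$. □

### 3.3. Finite convergence

We now show that, along a sequence which does not stop, the ratio $r_n/\ell_n$ would be both bounded and unbounded.

**Proposition 3.1.** *Assume that $\sum r_n<+\infty$, that $A$ is blunt on $S$, and that $d(a_n,S)\to0$. Then $(x_n)$ converges finitely.*

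*Proof.* Suppose the contrary, so that $\ell_n>0$ for every $n$. Let $\varepsilon,K,\psi$ be given by Definition 2.1, and $\kappa,\beta$ by Lemma 3.2. Recall that $r_n\to0$, $\ell_n\to0$ and $m_n\le m_2$. Every assertion below is made for all sufficiently large $n$, with constants independent of $n$. There are four steps.

**(i) The vectors $d_n$ and $z_n$ lie in a common cone.** Let $p_n$ be the projection of $a_n$ onto $C$, and write $\delta_n:=\delta_{p_n}$. By (B1),
$$|a_n-p_n|\le Km_nr_n^2 .$$
Hence $d(p_n,S)\to0$, and (B2) provides a cone $\Gamma_n=\Gamma(e_n,\psi)$ containing $N_\varepsilon(p_n)$. Set $D_n:=\sum_{k>n}\delta_n(d_k)$. Lemma 3.1 gives
$$0\le D_n\le m_n\Big(\langle d_n-d_{n-1},z_n\rangle+Kr_n^2\ell_n+\min\{r_n^2/2,\ r_n\ell_n\}\Big).$$
Since $|z_n|\le\ell_n$, $Kr_n\le1$ and $K\ell_n\le\kappa-1/2$, we deduce
$$D_n\le m_2(r_{n-1}+3r_n)\,\ell_n, \tag{8}$$
$$\langle d_{n-1},z_n\rangle\le3r_n\ell_n, \tag{9}$$
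$$\langle d_{n-1},z_n\rangle\le\langle d_n,z_n+\kappa d_n\rangle. \tag{10}$$
By (8), $D_n=o(\ell_n)$. Therefore
$$R|z_n|\ge\langle p_n,z_n\rangle=\sum_{k>n}\sigma(d_k)-D_n\ge\alpha\ell_n/2 .$$
With $c_0:=\alpha/(2R)$, this gives
$$c_0\ell_n\le|z_n|\le\ell_n. \tag{11}$$
As $\delta_n$ is nonnegative, sublinear and continuous,
$$\delta_n(z_j)\le D_n\quad(j\ge n),\qquad\qquad\delta_n(d_j)\le D_n\quad(j>n). \tag{12}$$
In particular $\delta_n(z_n)=o(|z_n|)$. Moreover, (3) gives $\delta_n(d_n)\le|a_n-p_n|\,r_n\le\varepsilon r_n$. Thus $d_n,z_n\in\Gamma_n$.

**(ii) The ratio $r_n/\ell_n$ is positive and bounded.** The nonzero vector $z_{n-1}=d_n+z_n$ belongs to both $\Gamma_{n-1}$ and $\Gamma_n$. If $d_{n-1}\ne0$, the triangle inequality for angles gives
$$\angle(d_{n-1},z_n)\le\angle(d_{n-1},z_{n-1})+\angle(z_{n-1},z_n)\le4\psi<\pi/2 .$$
In all cases, therefore, $\langle d_{n-1},z_n\rangle\ge c_0\cos(4\psi)\,r_{n-1}\ell_n$. Put $c:=c_0\cos(4\psi)/3>0$. From (9), and then by summation, we obtain
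$$r_n\ge c\,r_{n-1},\qquad\ell_n\ge c\,\ell_{n-1}. \tag{13}$$
Infinitely many $r_n$ are nonzero, so (13) shows that they are all nonzero from some index on. Using $r_n\le\ell_{n-1}$ and (8), we find
$$0<r_n/\ell_n\le1/c,\qquad D_n\le Mr_n\ell_n,\quad\text{where }M:=m_2(3+1/c). \tag{14}$$

**(iii) The ratio grows while the motion stays in one cone.** We claim that there are $\nu,c_1\in\,]0,1[$ with the following property. If $j\ge n$ and $d_k,z_k\in\Gamma_n$ for all $n\le k\le j$, then
$$\frac{r_j}{\ell_j}\ge c_1\Big(\frac{\ell_n}{\ell_j}\Big)^{2\nu}\frac{r_n}{\ell_n}. \tag{15}$$

Let $Q$ be the Lorentz form with axis $e_n$, and put $P_k:=\langle d_k,z_k\rangle>0$ for $n\le k\le j$. For $n<k\le j$, relations (5), (11) and (13) give
$$1\le X_k:=\frac{Q(z_{k-1})}{Q(z_k)}\le\bar X:=\frac1{\omega c_0^2c^2}.$$
Apply (10) at the index $k$, and then Lemma 3.2 with $(u,v,z)=(d_{k-1},d_k,z_k)$:
$$\frac{P_{k-1}}{P_k}\le\frac{\langle d_{k-1},z_k+d_k\rangle}{\langle d_{k-1},z_k\rangle}\cdot\frac{\langle d_k,z_k+\kappa d_k\rangle}{\langle d_k,z_k\rangle}\le1+\beta(X_k-1).$$
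Set $\nu:=(1-\beta)/\bar X$. For $X\in[1,\bar X]$,
$$1+\beta(X-1)\le X\big(1-\nu(X-1)\big)\le X\exp\big(-\nu(X-1)\big)\le X^{1-\nu}.$$
It follows that $P_k\,Q(z_k)^{\nu-1}$ is nondecreasing for $n\le k\le j$. By (5) and (11),
$$\omega c_0\,r_n\ell_n^{2\nu-1}\le P_nQ(z_n)^{\nu-1}\le P_jQ(z_j)^{\nu-1}\le(\omega c_0^2)^{-1}r_j\ell_j^{2\nu-1}.$$
This is (15), with $c_1=\omega^2c_0^3$.

**(iv) The motion stays in one cone long enough for the ratio to double.** Fix $\eta\in\,]0,1[$ with $c_1\eta^{-2\nu}\ge2$. Take $n$ so large that
$$Mr_n\le\varepsilon\,c_0c\,\eta,\qquad M\ell_n\le\varepsilon\,c_1c\,\eta. \tag{16}$$
Let $n'>n$ be the first index such that $\ell_{n'}\le\eta\ell_n$. We prove by induction that $d_j,z_j\in\Gamma_n$ for $n\le j\le n'$.

The case $j=n$ is step (i). Let $n<j\le n'$, and assume the assertion up to $j-1$. By the choice of $n'$, we have $\ell_{j-1}>\eta\ell_n$. Relations (11) and (13), together with (15) at the index $j-1$, give
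$$|z_j|\ge c_0c\,\eta\,\ell_n,\qquad r_j\ge c\,r_{j-1}\ge c\,c_1\frac{\ell_{j-1}}{\ell_n}\,r_n\ge c\,c_1\eta\,r_n .$$
By (12), (14) and (16),
$$\delta_n(z_j)\le Mr_n\ell_n\le\varepsilon|z_j|,\qquad\delta_n(d_j)\le Mr_n\ell_n\le\varepsilon r_j .$$
Hence $d_j,z_j\in N_\varepsilon(p_n)\subset\Gamma_n$, which completes the induction.

We may now take $j=n'$ in (15), which gives $r_{n'}/\ell_{n'}\ge2\,r_n/\ell_n$. Thus every large index is followed by one at which the ratio has at least doubled. Iterating contradicts (14). □

## 4. Finite convergence results under $0\in\operatorname{int}A(0)$

### 4.1. Energy estimate

The next proposition is due to Cabot [6, Theorem 4.1 (i), (ii)]. We recall the argument, which does not use his additional hypothesis $\operatorname{int}(\operatorname{dom}g)\ne\emptyset$, because we need the statement about $(a_n)$.

**Proposition 4.1.** *We have $\sum r_n<+\infty$. The sequence $(a_n)$ is bounded, $a_n+b_n\to0$ strongly, and all weak cluster points of $(a_n)$ belong to $A(0)\cap(-\partial g(x_\infty))$.*

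*Proof.* By (3), (4), the convexity of $g$ and Lemma 3.1 (i),
$$\alpha\sum_{k=3}^Jr_k\le\sum_{k=3}^J\langle a_k,d_k\rangle=T_{2,J}-\sum_{k=3}^J\langle b_k,d_k\rangle\le\tfrac12m_2r_2^2+g(x_2)-\inf g .$$
So the length is finite. Since $m_n\le m_2$, we get $\sqrt{m_n}\,d_n\to0$ and $a_n+b_n\to0$. The sequence $(a_n)$ is bounded because $A$ is locally bounded at $0$. The last assertion follows from the strong$\times$weak closedness of the graphs of $A$ and $\partial g$. □

### 4.2. Main result

Items (i) and (ii) below restate Proposition 4.1. The new assertions are (iii) and (iv).

**Theorem 4.1.** *Let $A:H\rightrightarrows H$ be maximal monotone, with $\operatorname{dom}A=H$ and $0\in\operatorname{int}A(0)$. Let $g$ be proper, closed, convex and bounded below, and let $(\lambda_n)$ be positive and nondecreasing. For every $(x_0,x_1)\in H^2$, the sequence generated by $(\mathcal A)$ has the following properties.*

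*(i) It has finite length and converges strongly to a point $x_\infty$.*

*(ii) The set $S_\infty:=A(0)\cap(-\partial g(x_\infty))$ is nonempty.*

*(iii) If $A$ is blunt, then $(x_n)$ converges finitely.*

*(iv) Suppose that $\dim H<\infty$, or that $g$ is Fréchet differentiable at $x_\infty$. Then $(x_n)$ converges finitely as soon as $A$ is blunt on $S_\infty$.*

*Proof.* Proposition 4.1 gives (i) and (ii). Item (iii) is Proposition 3.1 with $S=H$.

For (iv), it suffices by Proposition 3.1 to check that $d(a_n,S_\infty)\to0$. In finite dimension, this holds because $(a_n)$ is bounded and its cluster points lie in $S_\infty$. If $g$ is Fréchet differentiable at $x_\infty$, then $\partial g$ is norm-to-norm upper semicontinuous at that point [9, Chapter 2]. Hence $b_n\to\nabla g(x_\infty)$ and $a_n\to-\nabla g(x_\infty)\in S_\infty$ strongly. □

By Proposition 2.2 (iii), item (iv) contains the interior criterion $S_\infty\subset\operatorname{int}A(0)$, for every $A$ satisfying (H1). For a differentiable potential, this criterion is condition (2). For a nonsmooth potential, (2) is weaker and does not suffice.

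**Example 4.1.** Let $H=\mathbb R$, $A(v)=\partial|\cdot|(v)+v$, $g(x)=|x|$ and $\lambda_n=1$. For $x_n=2^{-n}$, the three terms of $(\mathcal A)$ are $2^{-n-2}$, $-1-2^{-n-2}$ and $1$, and their sum is zero. This sequence never reaches $x_\infty=0$, although $A(0)+\partial g(0)=[-2,2]$. The step of [6] that fails here is the inclusion numbered (12) there, which applies outer semicontinuity at a point depending on $n$.

The next two examples show that the thresholds in (B1) and (B2) are optimal.

**Example 4.2 (the exponent 2).** Let $A=\partial[\theta(|\cdot|)]$, where $\theta:\mathbb R_+\to\mathbb R$ is convex, of class $\mathcal C^1$, and $\alpha:=\theta'(0)>0$. Put $\phi:=\theta'-\alpha$. Then $A(0)=\alpha\mathbb B$, and $A(v)=(\alpha+\phi(|v|))\,v/|v|$ for $v\ne0$.

Assume that $\limsup_{r\to0^+}\phi(r)/r^2=+\infty$. We can then choose an increasing sequence $(\lambda_n)$ such that
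$$\lambda_n^2\,\phi(2^{-n-1}/\lambda_n)\ge2^{-n-1}.$$
Given $\rho_1\in\,]0,1[$, define positive numbers $\rho_n$ by
$$\rho_{n+2}+\lambda_n^2\,\phi(\rho_{n+2}/\lambda_n)=\rho_{n+1}\qquad(n\ge0). \tag{17}$$
As a function of $\rho_{n+2}$, the left side is continuous, increasing, zero at the origin, and at least $2^{-n}$ at $2^{-n-1}$. By induction, $0<\rho_{n+1}\le2^{-n}$.

Take $g=\alpha|\cdot|$, a unit vector $e$ and $t_0>2$, and set
$$x_n=(t_0-\rho_1-\dots-\rho_n)\,e.$$
Then $\partial g(x_n)=\{\alpha e\}$, and $(\mathcal A)$ reduces to (17). So $(x_n)$ is generated by $(\mathcal A)$ and never stops. When $H=\mathbb R$, these initial data form a nonempty open set, so even generic finite convergence fails.

If $\phi(r)=r^s$ with $1\le s<2$, the constant steps $\lambda_n=1$ suffice. Indeed, (17) then gives $\rho_n\le2\rho_{n+1}$, whence
$$\rho_{n+1}=\rho_{n+1}^{1-s}(\rho_n-\rho_{n+1})\le2\int_{\rho_{n+1}}^{\rho_n}t^{1-s}\,dt .$$
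Thus $\sum\rho_n\le1+2/(2-s)$, and we take $t_0$ larger than this number.

**Example 4.3 (the angle $\pi/8$).** Let $C\subset\mathbb R^2$ be a regular $q$-gon centered at $0$, with $3\le q\le8$. Take $A=\partial\sigma$ and $\lambda_n=1$. We construct a nonnegative Lipschitz convex potential for which the iterates spiral forever.

Put $\chi=2\pi/q$. Let $u_0$ be the outer unit normal of a side, and let $u_n$ be its rotation by the angle $n\chi$. Let $a_n$ be the vertex common to the sides with normals $u_n$ and $u_{n+1}$. Set
$$r_n=2^{-2^n},\qquad d_n=r_nu_n,\qquad z_n=\sum_{k>n}d_k,\qquad x_n=-z_n,\qquad w_n=d_n-d_{n-1}.$$
Then $r_{n+1}=r_n^2$, $|z_n|\le2r_{n+1}$ and $a_n\in A(d_n)\cap A(d_{n+1})$. By (4), we need a potential such that $b_n:=-a_n-w_n\in\partial g(x_n)$ for all large $n$.

Consider the numbers
$$\gamma_n:=\langle w_n,z_n\rangle=r_nr_{n+1}\cos\chi-r_{n-1}r_{n+1}\cos2\chi+O(r_{n+2}).$$
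If $q\le7$, then $\cos2\chi<0$ and $\gamma_n\sim|\cos2\chi|\,r_{n-1}r_{n+1}$. If $q=8$, then $\gamma_n\sim r_nr_{n+1}/\sqrt2$. In both cases $\gamma_n>0$ for large $n$, and $r_{n+2}=o(\gamma_n)$.

Define the affine functions $L_n(x):=\langle b_n,x\rangle-\gamma_n/2$. Since $\langle a_j,d_{j+1}\rangle=\sigma(d_{j+1})$, we have $\langle a_j,z_j\rangle=\sigma(z_j)+O(r_{j+2})$. Hence, for large $j$,
$$L_j(x_j)=\langle a_j,z_j\rangle+\gamma_j/2\ge\sigma(z_j)+\gamma_j/4>0 .$$
On the other hand, $L_n(x_j)\le\sigma(z_j)+\langle w_n,z_j\rangle-\gamma_n/2$. We claim that there is $n_0$ such that
$$\langle w_n,z_j\rangle\le\gamma_n/2+\gamma_j/4\qquad\text{for all distinct }n,j\ge n_0 .$$
There are three cases.

- If $j>n$, then $|\langle w_n,z_j\rangle|\le2r_{n+2}=o(\gamma_n)$.
- If $n\ge j+2$, then $|\langle w_n,z_j\rangle|\le4r_{j+1}^2=4r_{j+2}=o(\gamma_j)$.
- If $n=j+1$, then $\langle w_n,z_j\rangle=-r_jr_{j+1}\cos\chi+O(r_{j+2})$. The first term is negative when $q=8$, and is $o(\gamma_j)$ when $q\le7$.

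The claim follows. For $n_0$ large enough, we therefore have $L_n(x_j)\le L_j(x_j)$ and $L_j(x_j)>0$ for all $n,j\ge n_0$. The function
$$g:=\max\Big\{0,\ \sup_{n\ge n_0}L_n\Big\}$$
is convex and nonnegative, vanishes at $0$, and is Lipschitz because $(b_n)$ is bounded. For $j\ge n_0$ it satisfies $g(x_j)=L_j(x_j)$, so that $b_j\in\partial g(x_j)$. Thus $(x_{n_0+n})_{n\ge0}$ is generated by $(\mathcal A)$ and never stops.

For the octagon, the normal cones at the vertices have half-angle exactly $\pi/8$, and the ratio of inradius to circumradius is exactly $\cos(\pi/8)$. The strict inequalities in (B2) and in Proposition 2.2 (i), (ii) therefore cannot be relaxed. Moreover $0\in\partial g(0)$ in this example, so condition (2) is insufficient even for pure dry friction.

Let us say that $A$ has the *stopping property* if $(\mathcal A)$ converges finitely for all initial data and all $g$ and $(\lambda_n)$ satisfying (H2) and (H3).

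**Corollary 4.1** (Case $A=\partial[\theta(|\cdot|)]$)**.** *Let $\theta:\mathbb R_+\to\mathbb R$ be convex and of class $\mathcal C^1$, with $\theta'(0)>0$. In any nonzero Hilbert space, $\partial[\theta(|\cdot|)]$ has the stopping property if and only if*
$$\theta'(r)-\theta'(0)=O(r^2)\qquad\text{as }r\to0^+ .$$

*Proof.* The set $C$ is a ball centered at $0$, so (B2) holds by Proposition 2.2 (i). For $a\in A(v)$, we have $d(a,C)=\theta'(|v|)-\theta'(0)$. The stated condition is thus (B1), and it is sufficient by Theorem 4.1 (iii). It is necessary by Example 4.2. □

**Corollary 4.2** (Case $A=\partial\sigma$)**.**

*(i) Let $\sigma$ be the support function of a regular $q$-gon of $\mathbb R^2$ centered at $0$. Then $\partial\sigma$ has the stopping property if and only if $q\ge9$.*

*(ii) In the Euclidean space $\mathbb R^d$, with $d\ge2$ and $1\le p\le\infty$, the operator $\partial\|\cdot\|_p$ has the stopping property if and only if $1<p<\infty$.*

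*Proof.* In both cases (B1) holds with $K=0$.

(i) The normal cones have half-angle at most $\pi/q$. For $q\ge9$, apply Proposition 2.2 (ii) and Theorem 4.1 (iii). For $q\le8$, use Example 4.3.

(ii) For $1<p<\infty$, the dual unit ball $C$ has a $\mathcal C^1$ boundary, and the same two results apply. For $p\in\{1,\infty\}$ and $d=2$, the set $C$ is a square, which is covered by Example 4.3. That example extends to $d>2$: complete $x_n$, $a_n$ and $b_n$ by zeros, and let $g$ depend only on the first two coordinates. □

**Further remarks. Open questions**

The number of iterations in Theorem 4.1 (iii) need not be bounded on bounded sets of initial data. For $H=\mathbb R$, $A=\partial|\cdot|$, $g=|\cdot|$ and $\lambda_n=1$, the data $x_0=1$ and $x_1=1-1/J$ give $x_n=1-n/J$ for all $n\le J$. A uniform estimate therefore requires a further hypothesis on $g$.

Bluntness is necessary for the stopping property within the three families above, but we have not shown that it is necessary for every operator. The potential of Example 4.3 is not differentiable at the limit, and the best angle for smooth potentials remains to be determined. Finally, Lemma 3.1 uses the cyclic monotonicity of $\partial g$, so our proof does not cover a general maximal monotone operator in its place.
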